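\documentclass[letterpaper,10pt,conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amssymb,amsmath,amsfonts,enumerate}
\usepackage{cite}

\def\La{\Lambda}
\def\ve{\varepsilon}
\def\R{\mathbb R}
\def\ones{\mathbf 1}
\def\cL{\mathcal L}
\def\ain{a^{\mathrm{in}}_S}
\def\aout{a^{\mathrm{out}}_S}
\def\be{\begin{equation}}
\def\ee{\end{equation}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{prop}{Proposition}

\title{A Short Proof of Two Delay-Robust Consensus Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous-time averaging over a time-varying graph is a basic way for agents to reach agreement. Proskurnikov and Calafiore proved that, for bounded weights and bounded communication delays, all solutions of the associated differential inequalities reach consensus (possibly at $-\infty$) in two situations. Either the weights are non-instantaneously type-symmetric and the persistent graph is connected, or the graph is repeatedly strongly connected. In both cases, the weights must have uniformly bounded integrals over the intervals that define the property. We give a short, self-contained proof of this theorem. It treats the two cases together, using one explicit comparison function and one induction. Under the same assumptions, it also shows that the residuals, derivatives and coupling terms of every bounded solution are summable, which answers a question raised by those authors.
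\end{abstract}

\section{Introduction}

Many distributed algorithms ask each agent to move its value towards the values of its neighbors. For $n$ agents with values $x_i\in\R$ and influence weights $a_{ij}(t)\geq0$, this rule reads
\be\label{eq.flow}
\dot x_i(t)=\sum_{j=1}^n a_{ij}(t)\bigl(x_j(t)-x_i(t)\bigr).
\ee
One wants to know when all values tend to a common limit, that is, reach \emph{consensus}. Connectivity of the graph formed by the links with non-summable weights does not suffice; see~\cite{Moreau05} and~\cite[Section~III-B]{MH}.

Two kinds of additional assumptions are in common use. The first is connectivity that is uniform in time~\cite{Moreau04}. The second is \emph{reciprocity}: a group of agents should exert about as much influence as it receives. Hendrickx and Tsitsiklis~\cite{HT} imposed this at every instant, and Martin and Hendrickx~\cite{MH} imposed it on average over consecutive intervals. Parasnis, Franceschetti and Touri~\cite{PFT} also allowed a bounded additive error, and called the resulting property approximate reciprocity. Under suitable reciprocity and connectivity conditions, consensus survives when the equality in~\eqref{eq.flow} is weakened to an inequality. Such inequalities occur in containment control and opinion dynamics; see~\cite{PCao} and, for discrete time,~\cite{PCC}.

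Criteria of the first kind tolerate bounded communication delays~\cite{Muenz}. Proskurnikov and Calafiore~\cite[Theorem~1]{PC} established consensus in the delayed inequalities without uniform connectivity; their result is restated below as Theorem~\ref{thm.1}. A later article~\cite{PCjournal} by the same authors studies the delayed algorithm under reciprocity and under aperiodic quasi-strong connectivity.\footnote{Our description of~\cite{PCjournal} relies on its abstract. The comparison of proofs made here is with~\cite{PC}.} The proof in~\cite{PC} has three inductions. Two nested ones bound the column sums of the evolutionary matrix, and the third runs over the sorted components of a solution. Both stages split the network into two perturbed subsystems and follow them until a threshold is crossed. The two hypotheses of the theorem are handled separately.

In this paper, we prove the whole theorem with one induction and without subsystems, sorting or time discretization. Both hypotheses imply a simple condition on cuts. Under this condition, all entries of the evolutionary matrix have lower limits above a fixed positive constant (Lemma~\ref{lem.main}). Inserting this bound into the Cauchy formula gives consensus and summability of the residuals in the same line. A change of weights then settles the summability question posed in~\cite[Section~III]{PC}.

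Several ingredients come from earlier work. The Cauchy formula, the maximum over a delay window, and a downward induction on the number of unit entries of an initial vector are all used in~\cite{PC}. Indicator vectors serve as test states in~\cite{MH}. Our cut condition is a variant of approximate reciprocity~\cite{PFT}, combined with connectivity. For undelayed chains, uniform lower bounds on each agent's long-run influence were obtained in~\cite{TN,PFT}. The step that we believe to be new is inequality~\eqref{eq.key}. It bounds the influence of a group from below by the influences of groups with one more member, \emph{in the same network}, so no induction on the number of agents is needed. Our proofs do not invoke any result of the works cited above.

\section{Preliminaries}

Let $V=\{1,\ldots,n\}$. For $S\subseteq V$, the vector $\ones_S\in\R^n$ has entries $1$ on $S$ and $0$ elsewhere, and $\ones=\ones_V$. Inequalities and lower limits of vectors and matrices are entrywise.

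Throughout the paper, the weights $a_{ij}$ and the delays $h_{ij}$ are measurable functions on $[0,\infty)$ with $a_{ii}\equiv0$ and
\be\label{eq.standing}
0\leq a_{ij}(t)\leq\bar a,\qquad 0\leq h_{ij}(t)\leq\bar h
\ee
for some constants $\bar a,\bar h$. After a change on a null set, we may take them to be Borel functions. We write $A(t)=(a_{ij}(t))$ and $\alpha_i(t)=\sum_j a_{ij}(t)\leq n\bar a$.

\subsection{Matrices and graphs}

The weight $a_{ij}$ belongs to the arc from $j$ to $i$. The \emph{persistent graph} $G_\infty$ has node set $V$ and contains this arc when $\int_0^\infty a_{ij}\,dt=\infty$. The only property of strongly connected graphs that we need is that some arc leaves each set $S$ with $\emptyset\neq S\neq V$.

The next two definitions refer to a sequence $0=t_0<t_1<\ldots$ with $t_p\to\infty$, and to the intervals $I_p=[t_p,t_{p+1}]$.

\begin{defn}\label{def.symm}
$A(\cdot)$ is \emph{non-instantaneously type-symmetric}~\cite{MH,PC} if, for some such sequence and some $K\geq1$,
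\be\label{eq.symm}
\int_{I_p}a_{ij}\,dt\leq K\int_{I_p}a_{ji}\,dt\quad\forall i,j,p.
\ee
\end{defn}

In this case, $G_\infty$ is undirected.

\begin{defn}\label{def.rep}
$A(\cdot)$ is \emph{repeatedly strongly connected}~\cite{PC} if, for some such sequence and some $\ve>0$, the arcs with $\int_{I_p}a_{ij}\,dt\geq\ve$ form a strongly connected graph on $V$ for each $p$.
\end{defn}

The total weights of the arcs leaving and entering $S$ are
\[
\aout=\sum_{i\in S,\,j\notin S}a_{ji},\qquad
\ain=\sum_{i\in S,\,j\notin S}a_{ij}.
\]

\begin{defn}\label{def.cut}
$A(\cdot)$ satisfies the \emph{cut condition} with constant $R\geq0$ if, for each $S$ with $\emptyset\neq S\neq V$ and each $\sigma\geq0$, there is a finite $\tau>\sigma$ such that
\be\label{eq.cut}
\int_\sigma^\tau\aout\,dt=1,\qquad\int_\sigma^\tau\ain\,dt\leq R.
\ee
\end{defn}

Thus, starting from any instant, a group exerts one unit of influence while receiving at most $R$ units. This may take arbitrarily long.

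\subsection{Linear delay systems}

For a vector function $y$, put $\hat y^i_j(t)=y_j(t-h_{ij}(t))$ and
\be\label{eq.L}
(\cL y)_i(t)=\dot y_i(t)-\sum_{j=1}^n a_{ij}(t)\bigl(\hat y^i_j(t)-y_i(t)\bigr).
\ee
Relations involving derivatives are understood almost everywhere. We say that $y:\R\to\R^n$ \emph{starts at} $s\geq0$ if it vanishes on $(-\infty,s)$ and is locally absolutely continuous on $[s,\infty)$. Such a function may jump at $s$, and $\cL y$ is locally summable on $[s,\infty)$.

\section{Main results}

We study the delay differential inequalities
\be\label{eq.ineq}
\dot x_i(t)\leq\sum_{j=1}^n a_{ij}(t)\bigl(\hat x^i_j(t)-x_i(t)\bigr),\quad i\in V.
\ee
A \emph{solution} is a locally bounded function $x:[-\bar h,\infty)\to\R^n$ that is locally absolutely continuous on $[0,\infty)$ and obeys~\eqref{eq.ineq} for almost all $t\geq0$. Its \emph{residual} is $\Delta=-\cL x\geq0$. Our goal is the following result of~\cite{PC}.

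\begin{thm}\label{thm.1}
Assume~\eqref{eq.standing} and one of the conditions:
\begin{enumerate}[i)]
\item $A(\cdot)$ is non-instantaneously type-symmetric and $G_\infty$ is connected;
\item $A(\cdot)$ is repeatedly strongly connected.
\end{enumerate}
Suppose that the intervals in the relevant definition satisfy
\be\label{eq.M}
M:=\max_{i,j}\,\sup_p\int_{I_p}a_{ij}\,dt<\infty.
\ee
Then each solution of~\eqref{eq.ineq} has a value $c^*\in[-\infty,\infty)$ with
\be\label{eq.consensus}
\lim_{t\to\infty}x_i(t)=c^*\quad\forall i\in V.
\ee
If $c^*$ is finite, then $\int_t^{t+T}\Delta(\xi)\,d\xi\to0$ as $t\to\infty$, for each $T>0$.
\end{thm}

The hypotheses of Theorem~\ref{thm.1} serve only to verify the cut condition (Proposition~\ref{prop.cut}). The rest of the argument proves the following stronger statement.

\begin{thm}\label{thm.2}
Assume~\eqref{eq.standing} and the cut condition. Then each solution of~\eqref{eq.ineq} satisfies~\eqref{eq.consensus} for some $c^*\in[-\infty,\infty)$. If $c^*$ is finite, then $\Delta\in L_1[\bar h,\infty)$.
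\end{thm}

We integrate from $\bar h$ only to avoid assumptions on the initial function.

\begin{rem}
Suppose that equality holds in~\eqref{eq.ineq}, as in the usual delayed consensus algorithm. Then the theorems apply to both $x$ and $-x$, so $c^*$ is finite.
\end{rem}

It was asked in~\cite[Section~III]{PC} whether the functions $\dot x_i$ and $a_{ij}(x_j-x_i)$ are summable, as they are for type-symmetric systems without delays. For bounded solutions, they are.

\begin{cor}\label{cor.L1}
Under the assumptions of Theorem~\ref{thm.1} or Theorem~\ref{thm.2}, let $x$ be a solution of~\eqref{eq.ineq} with finite $c^*$. Then $\dot x_i$, $a_{ij}(\hat x^i_j-x_i)$ and $a_{ij}(x_j-x_i)$ belong to $L_1[\bar h,\infty)$ for all $i,j$.
\end{cor}

\section{Technical propositions}

We need two elementary propositions and one lemma, all proved in Section~\ref{sec.proofs}. The first proposition is the classical Cauchy formula~\cite{Hale}, together with nonnegativity of its kernel, the \emph{evolutionary matrix}.

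\begin{prop}\label{prop.cauchy}
There is a locally bounded Borel matrix function $U(t,s)\geq0$, defined for $t\geq s\geq0$, such that every $y$ starting at $s$ satisfies, for all $t\geq s$,
\be\label{eq.cauchy}
y(t)=U(t,s)y(s)+\int_s^tU(t,\xi)(\cL y)(\xi)\,d\xi.
\ee
\end{prop}

\begin{prop}\label{prop.cut}
The assumptions of Theorem~\ref{thm.1} imply the cut condition.
\end{prop}

The lemma says that each agent eventually has a definite influence on all agents.

\begin{lem}\label{lem.main}
Let the cut condition hold with constant $R$, and put $\gamma=e^{-n\bar a\bar h-1-R}$. For all nonempty $S\subseteq V$ and all $s\geq0$,
\be\label{eq.lower}
\liminf_{t\to\infty}U(t,s)\ones_S\geq\gamma^{\,n+1-|S|}\,\ones.
\ee
In particular, $\liminf_{t\to\infty}U_{ij}(t,s)\geq\gamma^n$ for all $i,j,s$.
\end{lem}

The idea is as follows. Give the value $1$ to the members of $S$ and $0$ to the other agents. Whenever $S$ passes a small amount to an outsider $j$, set aside the same amount at every member of $S$. Together these amounts form a multiple of $\ones_{S\cup\{j\}}$, whose future influence is known by induction. The cut condition guarantees that a fixed total is passed on before the value left in $S$ becomes too small.

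\section{Proofs}\label{sec.proofs}

\subsection{Proof of Proposition~\ref{prop.cauchy}}

This is the usual Picard iteration. For $t\geq s$, let $D(t,s)$ be the diagonal matrix with entries $\exp(-\int_s^t\alpha_i)$, and put $D(t,s)=0$ for $t<s$. On locally bounded Borel functions $z$ that vanish for $t<0$, define
\[
(Pz)_i(t)=\int_0^tD_{ii}(t,\xi)\sum_ja_{ij}(\xi)\,\hat z^i_j(\xi)\,d\xi
\]
for $t\geq0$, and $(Pz)(t)=0$ for $t<0$. The operator $P$ preserves nonnegativity. With $\|z\|_t=\sup_{\xi\leq t}\max_i|z_i(\xi)|$, we have $\|Pz\|_t\leq n\bar a\int_0^t\|z\|_\xi\,d\xi$, and hence
\be\label{eq.picard}
\|P^mz\|_t\leq\frac{(n\bar at)^m}{m!}\,\|z\|_t.
\ee
Letting $P$ act on columns, set $U(\cdot,s)=\sum_{m\geq0}P^mD(\cdot,s)$. This function is Borel in $(t,s)$, and its entries lie in $[0,e^{n\bar at}]$.

Let $y$ start at $s$. Solving the scalar equations $\dot y_i+\alpha_iy_i=(\cL y)_i+\sum_ja_{ij}\hat y^i_j$ gives $y=z+Py$, where
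\[
z(t)=D(t,s)y(s)+\int_s^\infty D(t,\xi)(\cL y)(\xi)\,d\xi.
\]
By~\eqref{eq.picard}, $y=\sum_{m\geq0}P^mz$. By Fubini's theorem, this is~\eqref{eq.cauchy}. $\blacksquare$

\subsection{Proof of Proposition~\ref{prop.cut}}

There is a constant $K'$ such that, whenever $\emptyset\neq S\neq V$,
\be\label{eq.balance}
\int_0^\infty\!\aout\,dt=\infty,\quad
\int_{I_p}\!\ain\,dt\leq K'\!\int_{I_p}\!\aout\,dt\;\;\forall p.
\ee
In case i), an arc of $G_\infty$ leaves $S$, and summing~\eqref{eq.symm} over $i\in S$, $j\notin S$ gives $K'=K$. In case ii), we have $\int_{I_p}\aout\,dt\geq\ve$ and $\int_{I_p}\ain\,dt\leq n^2M$ for all $p$, so we can take $K'=n^2M/\ve$.

Given $\sigma$, choose $\tau$ with $\int_\sigma^\tau\aout\,dt=1$. The interval $[\sigma,\tau]$ is covered by the intervals $I_p$ contained in it and at most two others. Therefore $\int_\sigma^\tau\ain\,dt\leq K'+2n^2M=:R$. $\blacksquare$

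\begin{rem}
The last paragraph uses only~\eqref{eq.M} and~\eqref{eq.balance}. So Theorem~\ref{thm.2} also covers the non-instantaneous cut-balance of~\cite{MH}, which is the second relation in~\eqref{eq.balance}, provided that~\eqref{eq.standing} and~\eqref{eq.M} hold and $G_\infty$ is strongly connected.
\end{rem}

\subsection{Proof of Lemma~\ref{lem.main}}

Fix $S$ and $s$, and put $\sigma=s+\bar h$. Define a scalar function $\rho$, absolutely continuous from $s$ on, by $\rho(t)=0$ for $t<s$, $\rho(s)=1$, and
\[
\dot\rho=
\begin{cases}
-n\bar a\,\rho,& s<t<\sigma,\\
-(\ain+\aout)\,\rho,& t>\sigma.
\end{cases}
\]
The comparison function $w=\rho\ones_S$ starts at $s$. We estimate $\cL w$.

On $(s,\sigma)$, the delayed values of $w$ are nonnegative, so $(\cL w)_i\leq\dot w_i+\alpha_iw_i\leq0$ for all $i$.

For $t>\sigma$, all delayed arguments lie in $[s,t]$, where $\rho$ is non-increasing. Hence $\hat w^i_j(t)\geq w_j(t)$ for all $i,j$. Writing $b_j=\sum_{i\in S}a_{ji}$, we obtain from~\eqref{eq.L}
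\[
\begin{aligned}
(\cL w)_i&\leq\dot\rho+\rho\sum_{j\notin S}a_{ij}\leq-\rho\,\aout,&&i\in S,\\
(\cL w)_j&\leq-\rho\,b_j,&&j\notin S.
\end{aligned}
\]
Since $\aout=\sum_{j\notin S}b_j$, these inequalities say that
\[
\cL w\leq-\rho\sum_{j\notin S}b_j\,\ones_{S\cup\{j\}}\quad\text{on }(\sigma,\infty).
\]
Apply~\eqref{eq.cauchy} to $w$. As $U\geq0$, for all $t\geq\sigma$ we get
\be\label{eq.key}
\begin{aligned}
U(t,s)\ones_S\geq{}&\rho(t)\ones_S\\
&+\sum_{j\notin S}\int_\sigma^t\rho(\xi)b_j(\xi)\,U(t,\xi)\ones_{S\cup\{j\}}\,d\xi.
\end{aligned}
\ee

We now prove~\eqref{eq.lower}, for all $s$ at once, by downward induction on $|S|$. If $S=V$, then $\ain=\aout=0$. So $\rho(t)=e^{-n\bar a\bar h}\geq\gamma$ for $t\geq\sigma$, and~\eqref{eq.key} gives~\eqref{eq.lower}.

If $S\neq V$, take $\tau$ from~\eqref{eq.cut}. Then $\rho\geq\gamma$ on $[\sigma,\tau]$. On the right of~\eqref{eq.key}, keep only the integrals over $[\sigma,\tau]$. Fatou's lemma and the induction hypothesis for the sets $S\cup\{j\}$ yield
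\[
\begin{aligned}
\liminf_{t\to\infty}U(t,s)\ones_S
&\geq\gamma\cdot\gamma^{\,n-|S|}\Bigl(\int_\sigma^\tau\aout\,d\xi\Bigr)\ones\\
&=\gamma^{\,n+1-|S|}\,\ones.\qquad\blacksquare
\end{aligned}
\]

\subsection{Proof of Theorems~\ref{thm.1} and~\ref{thm.2}}

Assume the cut condition, and let $x$ solve~\eqref{eq.ineq}. For $s\geq\bar h$, put
\[
\La(s)=\max_i\max_{\xi\in[s-\bar h,s]}x_i(\xi).
\]
Fix $s\geq\bar h$. Let $y(t)=\La(s)\ones-x(t)$ for $t\geq s$, and $y(t)=0$ for $t<s$. Then $y$ starts at $s$ and $y(s)\geq0$. Moreover, $y\leq\La(s)\ones-x$ on $[s-\bar h,s)$, so~\eqref{eq.L} gives $\cL y\geq\Delta$ on $[s,\infty)$. By Proposition~\ref{prop.cauchy}, for all $t\geq s$,
\be\label{eq.basic}
\La(s)\ones-x(t)\geq U(t,s)y(s)+\int_s^tU(t,\xi)\Delta(\xi)\,d\xi.
\ee
The right-hand side is nonnegative. Hence $\La$ is non-increasing, and it has a limit
\[
c^*:=\lim_{s\to\infty}\La(s)=\max_i\,\limsup_{t\to\infty}x_i(t)\in[-\infty,\infty).
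\]
If $c^*=-\infty$, then~\eqref{eq.consensus} holds.

Otherwise, choose $i$ with $\limsup_{t\to\infty}x_i(t)=c^*$, and take the lower limit as $t\to\infty$ in row $i$ of~\eqref{eq.basic}. Lemma~\ref{lem.main} and Fatou's lemma give
\[
\La(s)-c^*\geq\gamma^n\sum_{j=1}^n\Bigl(\bigl[\La(s)-x_j(s)\bigr]+\int_s^\infty\Delta_j\,d\xi\Bigr).
\]
All brackets and integrals on the right are nonnegative. Taking $s=\bar h$ shows that $\Delta\in L_1[\bar h,\infty)$. As $s\to\infty$, the left-hand side tends to $0$, so $\La(s)-x_j(s)\to0$ and $x_j(s)\to c^*$ for each $j$. This proves Theorem~\ref{thm.2}.

Theorem~\ref{thm.1} follows by Proposition~\ref{prop.cut}, because for finite $c^*$ we have $0\leq\int_t^{t+T}\Delta\,d\xi\leq\int_t^\infty\Delta\,d\xi\to0$. $\blacksquare$

\subsection{Proof of Corollary~\ref{cor.L1}}

By Proposition~\ref{prop.cut}, we may assume the cut condition. Put $\tilde a_{ij}=a_{ij}$ on $[0,\bar h)$ and
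\[
\tilde a_{ij}=a_{ij}\Bigl(1+\tfrac12\operatorname{sign}(\hat x^i_j-x_i)\Bigr)\quad\text{on }[\bar h,\infty).
\]
Then $\frac12a_{ij}\leq\tilde a_{ij}\leq\frac32a_{ij}$, so the new weights are bounded. They satisfy the cut condition with constant $3R$. To see this, join two consecutive intervals given by~\eqref{eq.cut}, and move the right endpoint back until the new outgoing integral equals $1$.

The same function $x$ solves~\eqref{eq.ineq} with the weights $\tilde a_{ij}$, since on $[\bar h,\infty)$ its new residual is
\[
\tilde\Delta_i=\Delta_i+\tfrac12\sum_ja_{ij}\,|\hat x^i_j-x_i|\geq0.
\]
By Theorem~\ref{thm.2}, $\tilde\Delta_i\in L_1[\bar h,\infty)$. Hence $\Delta_i$ and $a_{ij}(\hat x^i_j-x_i)$ are summable there, and so is $\dot x_i=\sum_ja_{ij}(\hat x^i_j-x_i)-\Delta_i$. By absolute continuity, $\dot x_i$ is also summable on $[0,\bar h]$.

Finally, $|x_j(t)-\hat x^i_j(t)|\leq\int_{t-\bar h}^t|\dot x_j|\,d\xi$ for $t\geq\bar h$. Therefore
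\[
\int_{\bar h}^\infty a_{ij}\,|x_j-\hat x^i_j|\,dt\leq\bar a\bar h\int_0^\infty|\dot x_j|\,dt<\infty,
\]
and $a_{ij}(x_j-x_i)\in L_1[\bar h,\infty)$ as well. $\blacksquare$

\end{document}
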